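# The Price of the Transfer Principle in Estimating the Zenga Index for Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The empirical Zenga index obeys the Pigou–Dalton transfer principle. Its Hill-based correction converges faster under heavy tails but violates the principle. We show that this trade-off is unavoidable and compute it, for continuous distributions with a regularly varying tail of index $\gamma\in(1/2,1)$. Among all estimators that obey the principle, the suitably recentred empirical index is locally asymptotically minimax, with a stable limit, even when the tail is known. If the principle is waived for the $k$ richest individuals, with $k\to\infty$ and $k/n\to0$, the optimal limit is normal, with an explicit rate and variance. Under a Hall-type condition and a restriction on the growth of $k$, we attain this variance without knowing the tail. It is $(\gamma/(1-\gamma))^4$ times smaller than that of the Hill-based estimator with the same $k$. For scale-invariant estimators in the Pareto model we also prove a complete class theorem valid at every sample size.

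**Keywords:** Zenga index, heavy-tailed distribution, transfer principle, majorization, local asymptotic minimax bound, stable law

## 1 Introduction and motivation

The basic requirement on an inequality measure is the transfer principle: the measure must not rise when a richer person gives to a poorer one without reversing their positions (cf., e.g., Dalton (1920) [6]; Atkinson (1970) [2]). The index of Zenga (2007) [19] meets it, and so does its empirical version. The requirement matters for estimates too, for instance when one survey is used to compare incomes before and after a simulated redistribution.

Capital incomes often appear to have a finite mean and an infinite variance. The normal theory of Greselin et al. (2010) [10] then does not apply. In the manner of Peng (2001) [15], Greselin et al. (2014) [11] replaced the $k$ largest incomes by a fitted Pareto tail, and Tami et al. (2019) [17] added kernel weights and a bias correction. Under a second-order condition these estimators are asymptotically normal and converge faster than the empirical index. However, the Hill-based estimate rises at every progressive transfer among the $k$ richest (Section 2.2). We ask whether every improved estimator must have such a defect, and how much precision a given departure from the principle can buy.

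For continuous distributions with a regularly varying tail of index $\gamma\in(1/2,1)$, we obtain the following answers.

* If all transfers are respected, then the empirical index is optimal up to recentring, in the local asymptotic minimax sense. No regular estimator of this kind has a normal limit at the empirical rate.
* If the $k$ richest are exempt, with $k\to\infty$ and $k/n\to0$, then the rate of [11, 17] is optimal in the same sense. We find the optimal variance, and attain it with an unknown Hall-type tail when $k$ does not grow too fast.
* Both lower bounds hold in one-parameter models with a known tail, in which unrestricted estimators converge at the rate $n^{-1/2}$. They are therefore caused by the principle and not by a lack of information.

The closest earlier work is of two kinds. Cowell and Victoria-Feser (1996) [5] related the transfer principle to the sensitivity of inequality measures to contamination, and Cont et al. (2010) [4] found a similar conflict for coherent risk measures. Aichele et al. (2025) [1] imposed the axioms of risk measurement on the estimators themselves. We share this last viewpoint, and we study precision in uncontaminated samples. On the asymptotic side, Fontanari et al. (2018) [9] and Beare and Kaji (2026) [3] obtained stable limits for the empirical Gini index, and [3] shows that no regular root-$n$ estimator exists in the nonparametric model with infinite variance. These works do not give efficiency bounds for estimators that obey the transfer principle. Our bounds take the form of the theorems of Hájek and Le Cam (cf. van der Vaart (1998) [18], Chapter 8), with majorization in place of Fisher information.

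Section 2 gives the definitions and Section 3 the asymptotic results. Section 4 treats the Pareto model in finite samples. The proofs are in Section 5.

Throughout, $\overset{\mathbb P}{\to}$ and $\overset{d}{\to}$ denote convergence in probability and in distribution, $\mathcal N(0,\sigma^2)$ is the centred normal law, $\Phi$ is the standard normal cdf, and $C$ is a constant that may change from line to line.

## 2 Zenga index and transfer principle: Definitions

Let $X>0$ have a continuous cdf $F$ and quantile function $\mathbb Q$. Put $\overline F=1-F$ and $\mathbb U(z)=\mathbb Q(1-1/z)$. Except in Section 4, we assume that

$$\lim_{t\to\infty}\frac{\overline F(tx)}{\overline F(t)}=x^{-1/\gamma},\quad x>0,\qquad\text{with } \tfrac12<\gamma<1. \tag{1}$$

Write $\mu=\mathbb EX$, $G(t)=\int_0^t\mathbb Q(s)ds$, $H=\mu-G$ and $w(t)=(1-t)/t$. Then $wG/H$ is the ratio of the mean income below the $t$-quantile to the mean income above it. We set

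$$Z_F=1-\int_0^1w\,\frac GH\,dt,\qquad v_F=\int_0^1w\,\frac G{H^2}\,dt .$$

Here $Z_F$ is the Zenga index, and $v_F$ is the constant called $v(1)$ in [17]. Since $\sqrt{1-t}\,\mathbb Q(t)\to\infty$ as $t\to1$, there is a $c_0>0$ such that

$$G(t)<t\mu,\qquad H(t)\ge c_0\sqrt{1-t},\qquad 0<t<1. \tag{2}$$

In particular $0<v_F<\infty$.

### 2.1 The transfer principle and the empirical estimator

A *progressive transfer* replaces two incomes $x_i>x_j$ by $x_i-\delta$ and $x_j+\delta$, where $0<\delta\le(x_i-x_j)/2$.

**Definition 1.** *The class $\mathcal T_{n,k}$ consists of the symmetric Borel functions $T:(0,\infty)^n\to\mathbb R$ that do not increase under any progressive transfer between two of the $n-k$ poorest individuals.*

Thus $\mathcal T_{n,0}$ is the class of Schur-convex statistics, and $\mathcal T_{n,k}$ grows with $k$. We assume no continuity, convexity or invariance, and $T$ may depend on $n$ in any way.

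Write $\Sigma(x)$ for the sum of the coordinates of $x$. Write $x\preceq x'$ if, for each $j$, the sum of the $j$ largest coordinates of $x$ is at most that of $x'$. If also $\Sigma(x)=\Sigma(x')$, then $x'$ *majorizes* $x$. In that case $x$ is obtained from $x'$ by finitely many progressive transfers and a permutation (Marshall et al. (2011) [14], Lemma 2.B.1).

For an i.i.d. sample, let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics and $\overline X$ the mean. Let $F_n,\mathbb Q_n,G_n$ be the empirical versions of $F,\mathbb Q,G$. The empirical index is

$$\widehat Z_n=1-\frac1{n-1}\sum_{j=1}^{n-1}w(j/n)\,\frac{G_n(j/n)}{\overline X-G_n(j/n)} .$$

A progressive transfer preserves $\overline X$ and does not lower $G_n$, so $\widehat Z_n\in\mathcal T_{n,0}$.

### 2.2 Tail-corrected estimators

Let $\widehat\gamma=k^{-1}\sum_{i=1}^k\log(X_{n-i+1,n}/X_{n-k,n})$ be the Hill estimator. Consider the quantile function equal to $\mathbb Q_n(t)$ for $t\le1-k/n$, and to $X_{n-k,n}\{k/(n(1-t))\}^{\widehat\gamma}$ for larger $t$. Let $\widetilde Z_{n,k}$ be its Zenga index, taken to be $1$ if $\widehat\gamma\ge1$.

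Suppose that $k\to\infty$, $k/n\to0$, and that second-order regular variation holds with $\sqrt kA(n/k)\to0$, where $A$ is the auxiliary function. The result of [11] (see also Corollary 2 of [17]) is then

$$\frac{n(\widetilde Z_{n,k}-Z_F)}{\sqrt k\,\mathbb U(n/k)}\overset d\to\mathcal N\Big(0,\ \frac{\gamma^4}{(1-\gamma)^4}\,\frac{v_F^2}{2\gamma-1}\Big). \tag{3}$$

We use (3) only for comparison.

The fitted tail depends only on the $k+1$ largest incomes, so $\widetilde Z_{n,k}\in\mathcal T_{n,k+1}$. On the other hand, a progressive transfer among the $k$ richest strictly increases $\widehat\gamma$, by strict concavity of the logarithm. This multiplies the fitted quantile function by a nonconstant nondecreasing function. Hence it strictly increases $\widetilde Z_{n,k}$ in every sample with $\widehat\gamma<1$.

Our estimators use the following version of the empirical index, in which the mean is replaced by a number $\nu>0$:

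$$\mathcal Z_n(\nu)=1-\int_0^{1-1/n}w\,\frac{L_\nu}{1-L_\nu}\,dt,\qquad L_\nu(t)=\min\{G_n(t)/\nu,\ t\}. \tag{4}$$

## 3 Main results

We consider two regimes, each with a rate $r_n$ and a random variable $S$.

**Regime (A).** Here $k=0$, $r_n=\mathbb U(n)/n$, and $S=S_\gamma$ is the centred stable variable with
$$\log\mathbb Ee^{isS_\gamma}=\int_0^\infty(e^{isx}-1-isx)\,\gamma^{-1}x^{-1/\gamma-1}dx.$$

**Regime (B).** Here $k\to\infty$, $k/n\to0$, $r_n=\sqrt k\,\mathbb U(n/k)/n$, and $S\sim\mathcal N(0,1/(2\gamma-1))$.

In both regimes $r_n\to0$ and $\sqrt n\,r_n\to\infty$.

A *loss* is a continuous function $\ell:\mathbb R\to[0,1]$ with $\ell(0)=0$ that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. The risk of a random variable $W$ after the best recentring is
$$\mathcal B_\ell(W)=\inf_{x\in\mathbb R}\mathbb E\,\ell(W-x).$$

A *path* through $F$ is the family of laws $F_\theta$ of $X+\theta\varphi(X)$, $|\theta|\le\theta_0$, where:

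* $\varphi\ge0$ is Lipschitz and vanishes outside some $[a,b]\subset(0,\infty)$;
* $m=\mathbb E\varphi(X)>0$ and $0<\theta_0\,\mathrm{Lip}(\varphi)\le1/2$.

The law $F_\theta$ has mean $\mu_\theta=\mu+\theta m$ and coincides with $F$ on $[b,\infty)$. It therefore satisfies every tail condition that $F$ does. Under $F_\theta$, the bounded statistic $n^{-1}\sum_i\min(X_i,b)$ has expectation $\mathbb E_F\min(X,b)+\theta m$. So unrestricted estimators recover $\theta$, and hence $Z_{F_\theta}$, at the rate $n^{-1/2}$.

### 3.1 The lower bound

**Theorem 1.** *Assume (1) and let $0<c<v_F$. There is a path through $F$, depending only on $F$ and $c$, with the following property. In either regime, for every sequence $T_n\in\mathcal T_{n,k}$, every loss $\ell$, and all intervals $I_n\subset[-\theta_0,\theta_0]$ with $|I_n|/r_n\to\infty$,*

$$\liminf_{n\to\infty}\frac1{|I_n|}\int_{I_n}\mathbb E_\theta\,\ell\Big(\frac{T_n-Z_{F_\theta}}{r_n}\Big)d\theta\ \ge\ \mathcal B_\ell(cS).$$

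The same bound holds a fortiori for the maximal risk over $I_n$. It also restricts limit theorems stated at each fixed distribution, such as (3).

**Corollary 1.** *Under the assumptions of Theorem 1, for Lebesgue-almost every $\theta$ and every loss,*
$$\limsup_{n\to\infty}\mathbb E_\theta\,\ell\big((T_n-Z_{F_\theta})/r_n\big)\ge\mathcal B_\ell(cS).$$
*In particular, $T_n-Z_{F_\theta}=o_{\mathbb P}(r_n)$ can hold only on a null set of $\theta$.*

Thus exempting $o(n)$ individuals never suffices for root-$n$ consistency along the path.

Call $T_n$ *regular with limit $W$* if $(T_n-Z_{F_{\theta_n}})/r_n\overset d\to W$ under $F_{\theta_n}$, for every path and every $\theta_n=O(r_n)$.

**Corollary 2.** *Assume (1). In either regime, if $T_n\in\mathcal T_{n,k}$ is regular with limit $W$, then $\mathcal B_\ell(W)\ge\mathcal B_\ell(v_FS)$ for every loss. Moreover, for every $d\ge0$,*
$$\sup_x\mathbb P(x\le W\le x+d)\le\sup_x\mathbb P(x\le v_FS\le x+d). \tag{5}$$
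*In regime (A) we have $\mathbb E|W|^{1/\gamma}=\infty$, so $W$ is not normal.*

By (5), confidence intervals based on the limit law of a regular estimator cannot be shorter than the shortest ones based on $v_FS$.

**Remark.** Theorem 1 and its corollaries use the index only through Lemma 2 below. They also hold for the Gini index $\Gamma_F=1-2\mu^{-1}\int_0^1G\,dt$, with $(1-\Gamma_F)/\mu$ in place of $v_F$.

### 3.2 Sharpness of the bound

Put $u=X_{n-k+1,n}$ and $\tau_F(x)=\mathbb E_F[X;X>x]$.

**Theorem 2.** *Assume (1).*

*(i) In regime (A), $\widehat Z_n$ is regular with limit $v_FS_\gamma$.*

*(ii) In regime (B), $\mathcal Z_n\big(G_n(1-k/n)+\tau_F(u)\big)$ belongs to $\mathcal T_{n,k}$ and is regular with limit $\mathcal N(0,v_F^2/(2\gamma-1))$.*

Subtracting a constant multiple of $r_n$ preserves $\mathcal T_{n,k}$. So in both regimes the supremum over paths of the local asymptotic minimax risk is exactly $\mathcal B_\ell(v_FS)$.

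### 3.3 An efficient estimator when the tail is unknown

The estimator in Theorem 2(ii) uses the true tail. We now fit the tail from incomes well below the exempt group. These incomes are covered by the principle, so we limit their effect on the fit until the direct effect of a transfer on the index outweighs it.

Let $k/n\le p<1/4$ with $k\ge1$. Put $K(s)=4\min(s-1,2-s)$ on $[1,2]$, and

$$\widehat q_j=\int_1^2\mathbb Q_n(1-jps)K(s)ds,\qquad j=1,2.$$

For $q$ in the cone $\mathcal C=\{0<q_2<q_1<2q_2\}$, define

$$\kappa=\log_2\frac{q_1}{q_2},\qquad \sigma=\frac{q_1}{\int_1^2s^{-\kappa}K(s)ds},\qquad \tau(q,x)=\frac{p\,\sigma}{1-\kappa}\Big(\frac x\sigma\Big)^{1-1/\kappa}.$$

With $\lambda_n=p^3/(4\log n)$, our estimator is

$$Z^*_{n,k}=\mathcal Z_n\big(G_n(1-k/n)+\widehat\tau\big),\qquad
\widehat\tau=\max\Big\{\frac{ku}n,\ \inf_{q\in\mathcal C}\big[\tau(q,u)+\lambda_n\|q-\widehat q\|_1\big]\Big\}.$$

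**Theorem 3.** *The estimator $Z^*_{n,k}$ is scale invariant and belongs to $\mathcal T_{n,k}$. Suppose that $\mathbb U(z)=c_1z^\gamma(1+O(z^{-\beta}))$ with $c_1,\beta>0$ and $1/2<\gamma<1$. Suppose also that $k\to\infty$ and*

$$\sqrt k\,\big\{(np)^{-1/2}+p^\beta\big\}\log n\to0,\qquad (k/n)^{1-\gamma}\log^2n=o(p^{3-\gamma}). \tag{6}$$

*Then regime (B) applies, and $Z^*_{n,k}$ is regular with the optimal limit $\mathcal N(0,v_F^2/(2\gamma-1))$.*

Condition (6) holds for $k=\lfloor n^\eta\rfloor$ and $p=n^{-d}$ whenever $0<\eta/(2\beta)<d<(1-\eta)(1-\gamma)/(3-\gamma)$. If $\log k=o(\log n)$, then $p=\exp\{-\sqrt{\log n\,\log(k\log n)}\}$ satisfies (6) for all $\gamma$ and $\beta$ at once.

## 4 Finite-sample study of the Pareto model

Let $\overline F(x)=(x/x_0)^{-1/\gamma}$ for $x\ge x_0$, where $x_0>0$ and $\gamma\in(0,1)$ are unknown. The Zenga index is
$$Z(\gamma)=\int_0^1\frac{1-s^\gamma}{1-s}\,ds,$$
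which increases from $0$ to $1$ with a positive derivative. Maximum likelihood uses $\sum_i\log(X_i/X_{1,n})$ and has error of order $n^{-1/2}$. Under the transfer principle, the role of this statistic passes to $R_n=\overline X/X_{1,n}$.

**Theorem 4.** *(i) Let $n\ge2$ and let $T\in\mathcal T_{n,0}$ be scale invariant. There is an estimator $T^*=f(R_n,\omega_0)$, where $\omega_0$ is an independent uniform variable and $f$ is nondecreasing in its first argument, such that*
$$\mathbb E_\gamma\,\ell(T^*-Z(\gamma))\le\mathbb E_\gamma\,\ell(T-Z(\gamma))$$
*for every $\gamma\in(0,1)$ and every loss $\ell$, unbounded ones included. For convex $\ell$, the same holds for a nonrandomized nondecreasing function of $R_n$.*

*(ii) Let $1/2<\gamma<1$. No sequence of scale-invariant $T_n\in\mathcal T_{n,0}$ has error $o_{\mathbb P}(n^{\gamma-1})$ under $\gamma_n=\gamma+hn^{\gamma-1}$ for all $h\ge0$.*

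Table 1 evaluates our formulas at the two tail indices simulated in [17].

**Table 1:** Orders of the error, and asymptotic variances in units of $v_F^2r_n^2$

| | $\gamma=2/3$ | $\gamma=3/4$ |
|---|---|---|
| Error of maximum likelihood | $n^{-1/2}$ | $n^{-1/2}$ |
| Best error under the principle and scale invariance | $n^{-1/3}$ | $n^{-1/4}$ |
| Variance of $\widetilde Z_{n,k}$ | 48 | 162 |
| Variance of $Z^*_{n,k}$ under (6) | 3 | 2 |

## 5 Proofs

We use two classical facts (Feller (1971) [8], Sections XVII.5 and VIII.9). Under (1), $n(\overline X-\mu)/\mathbb U(n)\overset d\to S_\gamma$, and $\int_0^xy^2dF(y)\sim x^2\overline F(x)/(2\gamma-1)$. Since $\overline F(u)$ is the $k$th uniform order statistic, in regime (B) it follows that

$$\overline F(u)=\frac kn\big(1+O_{\mathbb P}(k^{-1/2})\big),\qquad \frac u{nr_n}\overset{\mathbb P}\to0,\qquad \frac1{nr_n^2}\int_0^uy^2dF(y)\overset{\mathbb P}\to\frac1{2\gamma-1}. \tag{7}$$

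### 5.1 Two lemmas on the index

If $H=\mu-G$ and $\widetilde H=\nu-\widetilde G$, then

$$\frac GH-\frac{\widetilde G}{\widetilde H}=\frac{G\,(\nu-\mu)-\mu\,(\widetilde G-G)}{H\widetilde H}. \tag{8}$$

Along a path we have $\mathbb Q_\theta=\mathbb Q+\theta\varphi(\mathbb Q)\ge\mathbb Q/2$, so (2) holds uniformly in $\theta$.

**Lemma 1.** *Let the sample come from $F_{\theta_n}$ with $\theta_n\to0$, and let $0<\nu_n\overset{\mathbb P}\to\mu$. Then*
$$\mathcal Z_n(\nu_n)-Z_{F_{\theta_n}}=(v_F+o_{\mathbb P}(1))(\nu_n-\mu_{\theta_n})+O_{\mathbb P}(n^{-1/2}).$$

*Proof.* In this proof $F,G,H,\mu$ refer to $F_{\theta_n}$. We first show that

$$\mathbb E\int_0^1\frac{|G_n-G|}{t\sqrt{1-t}}\,dt\le Cn^{-1/2}. \tag{9}$$

We use the formula $G(t)=\int_0^\infty(t-F(x))_+dx$, as in [3]. It bounds the integral in (9) by $\int_0^\infty|\Lambda(F_n(x))-\Lambda(F(x))|dx$, where
$$\Lambda(s)=\int_s^1\frac{t-s}{t\sqrt{1-t}}\,dt,\qquad |\Lambda'(s)|\le C\sqrt{1-s}\,\log(e/s).$$
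The average of $\log(e/\cdot)$ over a subinterval of $[0,1]$ with endpoint $s$ is at most $\log(e^2/s)$. So, with $\Delta=F_n(x)-F(x)$,
$$|\Lambda(F_n)-\Lambda(F)|\le C|\Delta|\big(\overline F^{1/2}+|\Delta|^{1/2}\big)\log(e^2/F).$$
We have $\mathbb E\Delta^2=F\overline F/n$ and $\mathbb E|\Delta|\le2F\overline F$. By the Cauchy–Schwarz inequality, $\mathbb E|\Delta|\le(F\overline F/n)^{1/2}$ and $\mathbb E|\Delta|^{3/2}\le(2/n)^{1/2}F\overline F$. The last display therefore has expectation at most $Cn^{-1/2}\overline F(x)$. Integrating in $x$ gives (9).

Now apply (8) with $\nu=\nu_n$ and $\widetilde G=\min(G_n,t\nu_n)$, multiply by $w$, and integrate over $(0,1-1/n)$. This gives $\mathcal Z_n(\nu_n)-Z_{F_{\theta_n}}$ up to an error of at most $1/n$. Since $\widetilde H\ge(1-t)\nu_n$,
$$\frac w{H\widetilde H}\le\frac C{\nu_n\,t\sqrt{1-t}}.$$
By (9), $\widetilde G-G\to0$ in measure. Dominated convergence then gives $\int_0^{1-1/n}wG/(H\widetilde H)\,dt\overset{\mathbb P}\to v_F$.

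For the other term of (8), note that
$$|\widetilde G-G|\le|G_n-G|+t\,|\nu_n-\mu|\,1_{\{G(t)>t\nu_n\}}.$$
The first summand contributes $O_{\mathbb P}(n^{-1/2})$ by (9). By (2), the indicator tends to $0$ in probability for each $t\in(0,1)$. So the second summand contributes $o_{\mathbb P}(1)|\nu_n-\mu|$. ∎

**Lemma 2.** *For every $c<v_F$ there is a path along which $Z_{F_\theta}-cm\theta$ is nondecreasing.*

*Proof.* For $\theta<\theta'$ we have $0\le G_{\theta'}-G_\theta\le(\theta'-\theta)\,m\,1_{\{t>F(a)\}}$. By (8),
$$\frac{Z_{F_{\theta'}}-Z_{F_\theta}}{m(\theta'-\theta)}\ge\int_0^1\frac{wG_\theta}{H_\theta H_{\theta'}}dt-\mu_\theta\int_{F(a)}^1\frac w{H_\theta H_{\theta'}}dt .$$
If $F(a)>0$, the right side tends to $v_F-\mu\int_{F(a)}^1wH^{-2}dt$ as $\theta,\theta'\to0$. By (2), this limit exceeds $c$ when $a$ is large. Choose such an $a$, then a tent function $\varphi$ on an interval $[a,b]$ of positive probability, and then $\theta_0$ small. ∎

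For the Gini index, $\Gamma_{F_\theta}$ is smooth in $\theta$, with derivative at $0$ at least $m\{1-\Gamma_F-2\overline F(a)\}/\mu$. This justifies the Remark.

### 5.2 Adding a monotone statistic to a sum

Every loss extends continuously to $[-\infty,\infty]$ and is uniformly continuous. Hence $\mathcal B_\ell$ is continuous under convergence in distribution. We also use the following fact. If $h$ maps $\mathbb R$, or a right half-line containing the values of $W$, into $[-\infty,\infty]$, then

$$h(s)-s\ \text{nondecreasing}\quad\Longrightarrow\quad\mathbb E\,\ell(h(W))\ge\mathcal B_\ell(W). \tag{10}$$

Indeed, let $x=\inf\{s:h(s)\ge0\}\in[-\infty,\infty]$. Then $h(s)\ge s-x$ for $s>x$, and $h(s)\le s-x$ for $s<x$. So $\ell(h(s))\ge\ell(s-x)$ for all $s$.

Let $P=(P_1,\dots,P_N)$ be i.i.d. with $\mathbb P(P_i>x)=x^{-\alpha}$ for $x\ge1$, where $\alpha=1/\gamma$. Let $P_{[1]}\ge\dots\ge P_{[N]}$ be the ordered values, put $P_{[N+1]}=1$, and define $Y_j=(P_{[1]}+\dots+P_{[j]})/P_{[j+1]}$. Then $Y_N=\Sigma(P)$ and

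$$P_{[1]}+\dots+P_{[j]}=Y_N\prod_{i=j}^{N-1}\frac{Y_i}{1+Y_i}. \tag{11}$$

The next lemma is an analogue, for the order $\preceq$, of the theorem of Efron (1965) [7] on log-concave variables given their sum. A similar chain of ratios appears in Pitman and Yor (1997) [16].

**Lemma 3.** *The vector $Y$ has the law of $\chi(Y_N,\omega)$, where $\omega$ is uniform on $(0,1)^{N-1}$ and independent of $Y_N$. Here $\chi$ is Borel, is nondecreasing in every argument, and has last coordinate $Y_N$.*

*Proof.* By Rényi's representation, the ratios $P_{[j]}/P_{[j+1]}$ are independent with survival functions $x^{-j\alpha}$. With $Y_0=0$, the $j$th ratio equals $Y_j/(1+Y_{j-1})$. So $Y$ has the density

$$\prod_{j=1}^Nj\alpha\,(1+y_{j-1})^{j\alpha}\,y_j^{-j\alpha-1}\,1_{\{y_j>1+y_{j-1}\}}. \tag{12}$$

Given $Y_{j+1},\dots,Y_N$, the density of $Y_j$ is therefore proportional to a fixed positive function restricted to $(j,Y_{j+1}-1)$. This law increases stochastically with $Y_{j+1}$. Generate $Y_{N-1},\dots,Y_1$ in turn by the conditional quantile transforms. ∎

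**Lemma 4.** *Fix $N$. Let $V^n\in[1,\infty)^N$ satisfy $V^n\overset d\to P$, and let $\rho_n\to\rho>0$. Let $g_n:(1/2,\infty)^N\to[-\infty,\infty]$ be Borel and nondecreasing for $\preceq$. Then*
$$\liminf_n\mathbb E\,\ell\big(g_n(V^n)+\rho_n\Sigma(V^n)\big)\ge\mathcal B_\ell(\rho\Sigma(P)).$$

*Proof.* By Lemma 3 and (11), for fixed $\omega$ the value $g_n(P)$ is a nondecreasing function of $\Sigma(P)$. Applying (10) given $\omega$, we get
$$\mathbb E\,\ell(g_n(P)+\rho\Sigma(P))\ge\mathcal B_\ell(\rho\Sigma(P)).$$

To pass from $P$ to $V^n$, we may assume that $V^n\to P$ almost surely. Put $f_n=\arctan g_n$ and fix $\varepsilon<1/2$. With probability tending to one, both $f_n(V^n)$ and $f_n(P)$ lie between $f_n((1-\varepsilon)P)$ and $f_n((1+\varepsilon)P)$. Hence
$$\mathbb E|f_n(V^n)-f_n(P)|\le\mathbb Ef_n((1+\varepsilon)P)-\mathbb Ef_n((1-\varepsilon)P)+o(1).$$
The difference on the right is at most $\pi$ times the total variation distance between the laws of $(1\pm\varepsilon)P$. That distance tends to $0$ with $\varepsilon$, so $f_n(V^n)-f_n(P)\overset{\mathbb P}\to0$. The lemma follows because $(f,s)\mapsto\ell(\tan f+s)$ is bounded and continuous on $[-\pi/2,\pi/2]\times\mathbb R$. ∎

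**Lemma 5.** *For each $n$, let $\xi=(\xi_1,\dots,\xi_{N_n})$ be i.i.d. and centred, with $|\xi_i|\le\varepsilon_n\to0$. Suppose that $\zeta=\Sigma(\xi)$ has variance tending to $\sigma^2>0$. If $g_n$ is Borel, extended real-valued and nondecreasing in each coordinate, then*
$$\liminf_n\mathbb E\,\ell(g_n(\xi)+\zeta)\ge\mathcal B_\ell(\mathcal N(0,\sigma^2)).$$

*Proof.* Put $e(\xi)=g_n(\xi)+\Sigma(\xi)$. Pass to a subsequence that attains the lower limit and along which $e(\xi)$ converges in law on $[-\infty,\infty]$. Let $\Pi(x)$ be the limiting mass of $[-\infty,x]$.

Fix $t>0$, and let $\xi_i'$ have density proportional to $e^{tx}$ with respect to the law of $\xi_i$. By quantile coupling, take the pairs $(\xi_i,\xi_i')$ independent with $\xi_i'\ge\xi_i$. The sum $\sum_i(\xi_i'-\xi_i)$ has mean $t\,\mathrm{Var}(\zeta)(1+O(\varepsilon_n))$, and its variance is at most $2\varepsilon_n$ times its mean. Thus $e(\xi')\ge e(\xi)+t\sigma^2-o_{\mathbb P}(1)$.

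Let $x<x'<x+t\sigma^2$, where $x$ and $x'$ are continuity points of $\Pi$, and let $A=\{e(\xi)\le x'\}$. Then
$$\frac{\mathbb E[e^{t\zeta};A]}{\mathbb Ee^{t\zeta}}=\mathbb P(e(\xi')\le x')\le\Pi(x)+o(1).$$
For any real $z$, the Neyman–Pearson inequality gives
$$\mathbb E[e^{t\zeta};A]\ge\mathbb E[e^{t\zeta};\zeta\le z]+e^{tz}\{\mathbb P(A)-\mathbb P(\zeta\le z)\}.$$
Now $\zeta\overset d\to\mathcal N(0,\sigma^2)$ and $\mathbb Ee^{t\zeta}\to e^{t^2\sigma^2/2}$. So $\Pi(x')\ge\Phi(z/\sigma)$ implies $\Pi(x)\ge\Phi(z/\sigma-t\sigma)$. Let $t\sigma^2\downarrow x'-x$ and use right continuity. For all real $x',z$ and all $d>0$ we obtain
$$\Pi(x')\ge\Phi(z/\sigma)\quad\Longrightarrow\quad\Pi(x'-d)\ge\Phi((z-d)/\sigma).$$
Hence $h(z)=\inf\{x\in\mathbb R:\Pi(x)\ge\Phi(z/\sigma)\}$ satisfies $h(z-d)\le h(z)-d$. Since $h$ maps $\mathcal N(0,\sigma^2)$ to the limit law of $e(\xi)$, the result follows from (10). ∎

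### 5.3 Proofs of the main results

**Proof of Theorem 1.** Take the path of Lemma 2. Let $X_1,\dots,X_n$ be i.i.d. from $F$, and realize the sample from $F_\theta$ as $X_i+\theta\varphi(X_i)$. Put $M=\sum_i\varphi(X_i)$, so that $M/n\overset{\mathbb P}\to m$.

*Step 1: conditioning.* In regime (A), fix $\delta>0$, take $n$ so large that $\delta\mathbb U(n)>2b$, and put $J=(\delta\mathbb U(n),\infty)$. In regime (B), put $J=(b,u)$. Let $V=(V_1,\dots,V_N)$ list the $X_i$ that lie in $J$. Let $\mathcal G$ be generated by their indices and by the values of all the other $X_i$.

We work on the event that $M>0$ and, in regime (B), $u>b$. Its probability tends to one. The quantities $N$, $M$ and $J$ are $\mathcal G$-measurable. Given $\mathcal G$, the $V_i$ are i.i.d. from $F$ conditioned on $J$.

Given $\mathcal G$, write the estimator as $T(\theta,V)$. We regard it as a function of $V\in(b,\infty)^N$ in regime (A), and of $V\in(b,u)^N$ in regime (B).

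*Step 2: the transfer principle.* We claim that

$$V\preceq V',\quad\theta M+\Sigma(V)=\theta'M+\Sigma(V')\quad\Longrightarrow\quad T(\theta,V)\le T(\theta',V'). \tag{13}$$

In each of the two samples, consider the subvector formed by the block $V$ or $V'$ and by the individuals with $X_i\le b$. The two subvectors have the same total. Their $N$ largest entries are $V$ and $V'$. Since $\theta'\le\theta$, each remaining entry is no larger in the second sample than in the first.

So the second subvector majorizes the first, and the first is reached from it by progressive transfers. In regime (B) all the incomes involved stay below $u$, so no exempt individual takes part. This proves (13).

*Step 3: averaging over $\theta$.* Put $s_0=0$ in regime (A) and $s_0=\mathbb E[\Sigma(V)\mid\mathcal G]$ in regime (B). For $y\in\mathbb R$ define
$$\zeta=\frac{cm\,(\Sigma(V)-s_0)}{Mr_n},\qquad\theta_y=y-\frac{\Sigma(V)-s_0}M=y-\frac{r_n\zeta}{cm}.$$
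When $\theta_y\in I_n$, set
$$g_y(V)=\frac{T(\theta_y,V)-Z_{F_{\theta_y}}}{r_n}-\zeta=\frac{T(\theta_y,V)-(Z_{F_{\theta_y}}-cm\theta_y)-cmy}{r_n}.$$
Set $g_y=+\infty$ when $\theta_y$ lies to the left of $I_n$, and $g_y=-\infty$ when it lies to the right.

As $V$ increases for $\preceq$, the parameter $\theta_y$ does not increase, and $\theta_yM+\Sigma(V)$ is constant. By (13) and Lemma 2, $g_y$ is nondecreasing for $\preceq$, and hence in each coordinate.

For fixed $V$, the map $y\mapsto\theta_y$ is a translation. Since $0\le\ell\le1$,

$$\frac1{|I_n|}\int_{I_n}\ell\Big(\frac{T(\theta,V)-Z_{F_\theta}}{r_n}\Big)d\theta\ge\frac1{|I_n|}\int_{I_n}\ell(g_y(V)+\zeta)\,dy-\min\Big\{1,\frac{r_n|\zeta|}{cm|I_n|}\Big\}.$$

The next two steps show that $\zeta=O_{\mathbb P}(1)$, so the last term has expectation $o(1)$. It remains to bound $\mathbb E[\ell(g_y(V)+\zeta)\mid\mathcal G]$ from below, uniformly in $y$. Lemmas 4 and 5 give such uniform bounds, because they allow arbitrary sequences $g_n$.

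*Step 4: regime (A).* The count $N$ converges in law to a Poisson variable $N_\delta$ with mean $\delta^{-1/\gamma}$. On $\{N=j\}$, the conditional law of $V^n=V/(\delta\mathbb U(n))$ tends to that of $(P_1,\dots,P_j)$. Moreover $\zeta=\rho_n\Sigma(V^n)$, where $\rho_n=c\delta nm/M\overset{\mathbb P}\to c\delta$. By Lemma 4 and Fatou's lemma, the lower limit in the theorem is at least
$$\sum_{j\ge1}\mathbb P(N_\delta=j)\ \mathcal B_\ell\big(c\delta(P_1+\dots+P_j)\big).$$
As $\delta\to0$, we have $\delta N_\delta^\gamma\overset{\mathbb P}\to1$. Also $j^{-\gamma}\sum_{i\le j}(P_i-\mathbb EP_i)\overset d\to S_\gamma$ as $j\to\infty$. Since $\mathcal B_\ell$ is translation invariant and continuous, the sum tends to $\mathcal B_\ell(cS_\gamma)$.

*Step 5: regime (B).* Given $\mathcal G$, $\zeta$ is a sum of centred i.i.d. terms, each an increasing affine function of one $V_i$. By (7), these terms are bounded by $cmu/(Mr_n)=o_{\mathbb P}(1)$. Both $N/n$ and $F(u)-F(b)$ tend in probability to $\overline F(b)$, and the conditional mean of $V_1$ is $O_{\mathbb P}(1)$. By (7) and $nr_n^2\to\infty$,
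$$\mathrm{Var}(\zeta\mid\mathcal G)\overset{\mathbb P}\to c^2/(2\gamma-1).$$
Lemma 5 completes the proof. ∎

**Proof of Corollary 1.** Apply Theorem 1 to a fixed interval. By the reverse Fatou lemma, the upper limit of the risk has average at least $\mathcal B_\ell(cS)$ on every interval. Lebesgue's differentiation theorem gives the bound almost everywhere. A countable uniformly dense family of losses yields a single null set. Finally, $\mathcal B_\ell(cS)>0$ for $\ell(x)=\min(|x|,1)$. ∎

**Proof of Corollary 2.** Fix $x$ and the path of Theorem 1. For each $h$, the risk of $T_n-xr_n$ tends to $\mathbb E\ell(W-x)$ uniformly on $|\theta|\le hr_n$. The same therefore holds for some $h=h_n\to\infty$ with $h_nr_n\to0$. Theorem 1 gives $\mathbb E\ell(W-x)\ge\mathcal B_\ell(cS)$, and we let $c\uparrow v_F$.

For (5), take $\ell=\min\{1,\mathrm{dist}(\cdot,[0,d])/\varepsilon\}$ and let $\varepsilon\downarrow0$, using that $S$ has a bounded density. In regime (A), (5) gives
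$$\mathbb P(|W|>d/2)\ge\min\{\mathbb P(S_\gamma<0),\ \mathbb P(v_FS_\gamma>d)\}.$$
The right side is of order $d^{-1/\gamma}$ as $d\to\infty$, so $\mathbb E|W|^{1/\gamma}=\infty$. ∎

**Proof of Theorem 2.** Let $\theta_n\to0$, and realize the sample as $X_i+\theta_n\varphi(X_i)$ as before.

(i) The function $wG_n/(\overline X-G_n)$ is the product of $G_n/(t\overline X)$ and $(1-t)\overline X/(\overline X-G_n)$. Both factors are monotone with values in $[0,1]$, so the product has total variation at most $2$. Comparing the Riemann sum with the integral gives $\widehat Z_n=\mathcal Z_n(\overline X)+O(1/n)$. The error of the sample mean is
$$n^{-1}\sum_iX_i-\mu+\theta_n(M/n-m),$$
and the last term is $o_{\mathbb P}(n^{-1/2})$. The stable limit theorem and Lemma 1 give the result.

(ii) A transfer among the $n-k$ poorest preserves $u$ and $G_n(1-k/n)$, and it does not lower $G_n$. So the estimator belongs to $\mathcal T_{n,k}$.

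Let $\nu_n=G_n(1-k/n)+\tau_F(u)$. On $\{u>b\}$, in terms of the unperturbed sample,
$$\nu_n-\mu_{\theta_n}=\frac1n\sum_{i\le n-k}X_{i,n}-\int_0^uy\,dF(y)+\theta_n(M/n-m).$$
Given $u$, the sum is distributed as that of $n-k$ i.i.d. variables from $F$ conditioned on $(0,u)$. By (7), $(1-k/n)/F(u)=1+O_{\mathbb P}(\sqrt k/n)$. So the integral differs from the conditional mean of the first term by $o_{\mathbb P}(r_n)$. Lindeberg's theorem and (7) give $(\nu_n-\mu_{\theta_n})/r_n\overset d\to S$, and Lemma 1 concludes. ∎

**Proof of Theorem 3.** Scale invariance holds because $\tau$ is homogeneous of degree one in $(q,x)$.

*The transfer principle.* Put $\nu=G_n(1-k/n)+\widehat\tau$. A progressive transfer among the $n-k$ poorest preserves $u$ and $G_n(1-k/n)$. It replaces $G_n$ by $G_n+D$ with $D\ge0$. Put $\Delta=\int_{1-4p}^{1-p}D\,dt$.

Since $K(1)=K(2)=0$ and $|K'|\le4$, integration by parts shows that $\widehat q$ moves by at most $4p^{-2}\Delta$ in the norm $\|\cdot\|_1$. By construction, $\widehat\tau$ is $\lambda_n$-Lipschitz in $\widehat q$. So $\nu$ changes by at most $p\Delta/\log n$.

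First change $G_n$ with $\nu$ held fixed. As $\widehat\tau\ge ku/n$, the number $\nu$ is at least the mean of the $n-k$ poorest. Hence the minimum in (4) equals its first term on $[0,1-k/n]$, both before and after the transfer. On $[1-4p,1-p]$ we have $w\ge p$, and $L/(1-L)$ has derivative at least $1$. The estimate therefore falls by at least $p\Delta/\nu$.

Next change $\nu$. The function $\mathcal Z_n$ is nondecreasing and locally Lipschitz in $\nu$, with derivative at most
$$\frac1\nu\int_0^{1-1/n}\frac{w\,L_\nu}{(1-L_\nu)^2}\,dt\le\frac1\nu\int_0^{1-1/n}\frac{dt}{1-t}=\frac{\log n}\nu .$$
The estimate therefore rises by at most $p\Delta/\nu$. This proves that $Z^*_{n,k}\in\mathcal T_{n,k}$.

*The limit law.* Condition (6) implies $p\to0$ and $k=o(np)$. By Lemma 1 and the proof of Theorem 2(ii), it suffices to show that $\widehat\tau-\tau_F(u)=o_{\mathbb P}(r_n)$. With probability tending to one, a path does not alter $\widehat q$ or $u$, so we may take $\theta=0$.

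Put $\varepsilon_n=(np)^{-1/2}+p^\beta$ and $q_j^0=c_1(jp)^{-\gamma}\int_1^2s^{-\gamma}K(s)ds$. The uniform empirical quantiles on $[p,4p]$ have relative error $O_{\mathbb P}((np)^{-1/2})$, uniformly on that interval. Hence $\widehat q_j=q_j^0(1+O_{\mathbb P}(\varepsilon_n))$. The assumption on $\mathbb U$ also gives
$$\tau(q^0,u)=\frac{c_1}{1-\gamma}\Big(\frac u{c_1}\Big)^{1-1/\gamma}=\tau_F(u)\big(1+O_{\mathbb P}((k/n)^\beta)\big)=O_{\mathbb P}\big((k/n)^{1-\gamma}\big).$$

Let $B$ be the ball $\|q-q^0\|_1\le2q_2^0/\log n$, which lies in $\mathcal C$ for large $n$. With probability tending to one, $\widehat q$ lies in the concentric ball of half the radius. Uniformly on $B$ we have $\kappa\to\gamma$ and $\log(u/\sigma)=O_{\mathbb P}(\log n)$. Consequently

$$\sup_{q\in B}\|\nabla_q\log\tau(q,u)\|=O_{\mathbb P}(p^\gamma\log n). \tag{14}$$

So $\tau(\cdot,u)=O_{\mathbb P}((k/n)^{1-\gamma})$ on $B$. Its Lipschitz constant there is $O_{\mathbb P}((k/n)^{1-\gamma}p^\gamma\log n)$, which is $o_{\mathbb P}(\lambda_n)$ by (6). Outside $B$, the penalty $\lambda_n\|q-\widehat q\|_1$ is at least of order $p^{3-\gamma}/\log^2n$, which dominates $\tau(\widehat q,u)$ by (6).

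With probability tending to one, the infimum in the definition of $\widehat\tau$ is therefore $\tau(\widehat q,u)$. By (14), this equals $\tau_F(u)(1+O_{\mathbb P}(\varepsilon_n\log n))$. It exceeds $ku/n$ with probability tending to one, because $\tau_F(u)/(ku/n)\overset{\mathbb P}\to1/(1-\gamma)$. Finally, $r_n$ is of order $k^{-1/2}(k/n)^{1-\gamma}$, so
$$\widehat\tau-\tau_F(u)=O_{\mathbb P}\big(r_n\sqrt k\,\varepsilon_n\log n\big)=o_{\mathbb P}(r_n).\qquad∎$$

**Proof of Theorem 4.** (i) We may truncate $T$ to $[0,1]$. With $N=n-1$, the ratios $X_{n-j+1,n}/X_{1,n}$, $j\le N$, are distributed as the $P_{[j]}$, and $Y_N=nR_n-1$. The income share of the $j$ richest is $\prod_{i=j}^NY_i/(1+Y_i)$. By scale invariance and the transfer principle, $T$ is a nondecreasing function of $Y$.

Put $\pi(z,\gamma,s)=\mathbb P_\gamma(T>z\mid Y_N=s)$. This is nonincreasing in $z$, and by Lemma 3 it is nondecreasing in $s$. We claim that it is *nonincreasing* in $\gamma$. By (12), raising $\alpha=1/\gamma$ multiplies the conditional density of $Y$ given $Y_N=s$, up to normalization, by a positive power of
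$$\prod_{j<N}(1+y_j)^{j+1}y_j^{-j}.$$
On the support we have $j<y_j<s$, so this product is bounded and nondecreasing in each coordinate. By Lemma 3, both it and $1_{\{T>z\}}$ are nondecreasing functions of the independent coordinates of $\omega$. Such functions are nonnegatively correlated (Harris (1960) [12]), which proves the claim.

We now monotonize, in the spirit of Karlin and Rubin (1956) [13]. Let $\gamma(z)$ be the inverse of $Z(\gamma)$, and put $\pi^*(z,s)=\pi(z,\gamma(z),s)$. This function is nonincreasing in $z$ and nondecreasing in $s$. Define
$$T^*=\sup\{z\in(0,1):\pi^*(z,Y_N)>\omega_0\},\qquad\sup\emptyset=0.$$
By the claim,
$$\begin{aligned}
\mathbb P_\gamma(T^*>z)&\le\mathbb E_\gamma\pi^*(z,Y_N)\le\mathbb P_\gamma(T>z),&&Z(\gamma)<z<1,\\
\mathbb P_\gamma(T^*<z)&\le1-\mathbb E_\gamma\pi^*(z,Y_N)\le\mathbb P_\gamma(T\le z),&&0<z<Z(\gamma).
\end{aligned}$$
So the positive and negative parts of $T^*-Z(\gamma)$ are stochastically no larger than those of $T-Z(\gamma)$. This gives the inequality for every loss. For convex losses, average $T^*$ over $\omega_0$ and apply Jensen's inequality.

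(ii) Suppose that such a sequence exists. By (i), $T_n^*$ has the same property. Fix $h>0$, and let $z_n$ be the midpoint of $Z(\gamma)$ and $Z(\gamma_n)$. Then
$$\mathbb P_{\gamma_n}(T_n^*>z_n)-\mathbb P_\gamma(T_n^*>z_n)\to1.$$
Since $T_n^*$ is nondecreasing in $Y_N$, this difference is at most the Kolmogorov distance between the two laws of $Y_N$.

Couple these laws as $\sum_iP_i$ and $\sum_iP_i^{\gamma_n/\gamma}$. The difference of the two sums is nonnegative, with mean at most $Chn^\gamma$. By Markov's inequality and the stable limit theorem, the upper limit of the distance is at most
$$C\sqrt h+\sup_x\mathbb P(x\le S_\gamma\le x+\sqrt h).$$
This is less than $1$ for small $h$, a contradiction. ∎

## 6 Conclusion

For regularly varying tails with $\gamma\in(1/2,1)$, an estimator cannot both obey the transfer principle and converge faster than the empirical Zenga index, locally uniformly. Exempting an intermediate number $k$ of the richest lowers the best error to the order $\sqrt k\,\mathbb U(n/k)/n$, with asymptotic variance $v_F^2/(2\gamma-1)$.

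We have not determined the exact bound for fixed $k\ge1$, nor whether this variance can be attained with an unknown tail when (6) fails. Theorem 3 is an asymptotic statement, and we make no claim about the accuracy of $Z^*_{n,k}$ in moderate samples.
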